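# The lifetime of false clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust single linkage estimates the cluster tree of a density by building one graph for each radius $r$. Spurious branches are pruned by merging components at radius $r$ that are joined at a larger radius $\gamma r$. We ask how large $\gamma$ must be when the density is log-concave, so that every split is false. For $n$ samples in $\mathbb R^d$ and neighborhood size $\log n\ll k\le n^{o(1)}$, we show that the worst-case answer is
$$\sqrt{1+\left(\frac{\log n}{k}\right)^{2/d}}+o(1),$$
uniformly in $d$. The upper bound needs no smoothness and no relation between $n$ and $d$. The same law holds for the $k$-nearest neighbor tree, while no finite $\gamma$ suffices for its mutual variant. Finally, we show that a subpolynomial minimum cluster size cannot reduce the extreme value $\sqrt2$, whereas a logarithmic degree requirement reduces it to $1+O(\sqrt{(\log n)/k})$ in every dimension.

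## 1 Introduction

We study what a density-based clustering procedure does when the data contain only one cluster. The connected components of the level sets of a density $f$ form its *cluster tree*. Chaudhuri, Dasgupta, Kpotufe and von Luxburg (2014) analyze two estimators of this tree, each a nested family of graphs indexed by a radius $r$. Both can branch where the true tree does not. The remedy they propose is to look ahead: two components at radius $r$ are merged if they meet at a somewhat larger radius.

How far ahead must one look? Their guarantee ties the answer to the modulus of continuity of $f$, and it takes effect once $n$ is exponential in $d$. It does not say how long a false cluster can actually live, particularly on smaller samples.

We answer this question for log-concave densities, a standard model of a single cluster. Let $k$ be the neighborhood size of the estimator, and put
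$$\gamma^*=\sqrt{1+\left(\frac{\log n}{k}\right)^{2/d}}.$$
Every false cluster present at radius $r$ is gone by radius $(\gamma^*+o(1))r$ (Theorem 3.2), and this cannot be improved (Theorem 6.1). In fixed dimension $\gamma^*\to1$. In high dimension, with the usual setting $k\sim d\log n$, it tends to $\sqrt2$.

The formula comes from a long tube of unit radius, with about $k$ samples per unit length. A rare sample on the axis is at distance about $1$ from its neighbors. One at distance $s$ from the axis is at distance about $\sqrt{1+s^2}$ from them. An unbroken chain of such samples needs $\log n$ of them per unit length, that is, $ks^d\approx\log n$. Our main task is to prove that no log-concave density is worse than the tube. This rests on a connectivity theorem for convex sets (Theorem 4.4) and a geometric lemma that finds an "axis" in any log-concave distribution (Lemma 4.6).

We then ask which false clusters are long-lived. They can be large (Corollary 7.1), but they must be sparse: those containing a subgraph of minimum degree $C\log n$ disappear almost at once (Theorem 7.2). Each of our upper bounds gives a pruning rule that has no smoothness parameter and preserves consistency.

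## 2 Definitions and previous work

Let $B(x,r)$ be the closed Euclidean ball of radius $r$ about $x$. We write $f(S)$ for the probability of $S$ under $f$, and $X_n$ for an i.i.d. sample of size $n\ge2$.

### 2.1 Log-concave densities

A density is *log-concave* if $\log f$ is concave. Its level sets are convex, so its cluster tree has no branching. The class is closed under convolution and under conditioning on convex sets. We use two classical inequalities.

The first (Prékopa, 1973) says that for compact or convex sets $A,A'$ and $0<t<1$,
$$f\big((1-t)A+tA'\big)\ \ge\ f(A)^{1-t}f(A')^t. \tag{2.1}$$
In particular, if $Q$ and $W$ are convex and $Q$ is bounded, the continuous function $y\mapsto f((y+Q)\cap W)$ is log-concave.

The second is due to Lovász and Simonovits (1993); see also inequality (2) of Fradelizi (2009). For every ball and every $t\ge1$,
$$1-f(B(x,tr))\ \le\ \big(1-f(B(x,r))\big)^{(t+1)/2}.$$
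Take $t=1+4v$ and use $(1-q)^{2v}\le1-2vq$. For $q,v\in[0,1/2]$ we obtain
$$f(B(x,r))\ge q\quad\Longrightarrow\quad f\big(B(x,(1+4v)r)\big)\ge(1+v)q. \tag{2.2}$$

### 2.2 Previous work on pruning

The consistency of Hartigan (1981) requires distinct clusters to be separated eventually, but it allows a single cluster to be fragmented. Kpotufe and von Luxburg (2011) proved that looking ahead removes such fragments for Hölder densities. The closest result to ours is Theorem 7.5 of Chaudhuri et al. (2014), which allows any modulus of continuity. It takes $k\gtrsim d\log n$ and a tuning parameter exceeding that modulus. It covers density levels above a threshold, and such levels exist only if $n\gtrsim2^dk$.

Later treatments of spurious branching include Eldridge et al. (2015), Kim et al. (2016) and Wang et al. (2019). They work in fixed dimension, where the density can be estimated accurately. Balakrishnan et al. (2013) replace $d$ in the convergence rates by the dimension of a supporting manifold. The stability theorems of Blumberg and Lesnick (2024) and Rolle and Scoccola (2024) apply in general metric spaces, but they do not identify the lifetime of a sampling artifact. In practice, small clusters are often simply discarded (Stuetzle and Nugent, 2010; Campello et al., 2013).

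We borrow three ideas from elsewhere. Walther (2002) uses log-concavity as the null model of a single group. Bobrowski et al. (2017) measure topological noise by the largest ratio of death radius to birth radius, for cycles in fixed dimension. The central samples in our lower bound are an instance of the *hubs* of Radovanović et al. (2010).

## 3 Algorithms and results

For $x\in X_n$, let $r_k(x)$ be the least $r$ for which $B(x,r)$ contains $k$ samples, counting $x$. Call $x$ *active* at level $r$ if $r_k(x)\le r$. Both estimators of Chaudhuri et al. (2014) have a parameter $\alpha\ge1$. At each level, they return the components of a graph on the active points.

> **Algorithm 1.** The graph $G_r$ joins active $x,y$ if $\|x-y\|\le\alpha r$.
>
> **Algorithm 2.** The graph $G_r^{\rm NN}$ joins active $x,y$ if $\|x-y\|\le\alpha\max(r_k(x),r_k(y))$. The *mutual* variant uses $\min$ in place of $\max$.

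Algorithm 1 is the robust single linkage of Chaudhuri and Dasgupta (2010). With $\alpha=1$ it is the scheme of Wishart (1969), on which HDBSCAN is built. Unless we say otherwise, Algorithm 2 means the version with $\max$.

### 3.1 A notion of lifetime

To *prune with ratio* $\gamma$ is to merge any components at level $r$ that lie in a common component at level $\gamma r$. If $f$ is log-concave, any two components at the same level are false clusters. Pruning therefore succeeds exactly when it leaves at most one cluster per level.

**Definition 3.1.** The *lifetime* $\Gamma$ is the infimum of those $\gamma\ge1$ such that, for every $r$, the points active at level $r$ lie in a single component at level $\gamma r$. If there is no such $\gamma$, then $\Gamma=\infty$.

### 3.2 The upper bound

**Theorem 3.2.** *For each $0<\epsilon<1$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Let $f$ be any log-concave density on $\mathbb R^d$, for any $d\ge1$, and let $C_\epsilon\log n\le k\le n/2$. With probability at least $1-1/n$,*
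$$\Gamma\ \le\ \gamma^*+\epsilon$$
*for Algorithm 1 with any $\alpha\ge1$, and for Algorithm 2 with any $\alpha\ge\sqrt2$.*

The theorem covers all levels of the tree, including those in the tails of $f$. It places no condition on the covariance of $f$ or on the ratio of its largest and smallest values. Sections 4 and 5 contain the proof, and Section 6 gives the matching lower bound.

## 4 Analysis of Algorithm 1

Throughout, let $\eta=\epsilon/100$ and $m=(1-\eta)k/n$.

### 4.1 Active points

Let $\rho(x)$ be the least radius with $f(B(x,\rho(x)))=m$, and define
$$W_r=\{y:\ f(B(y,r))\ge(1-2\eta)m\}.$$
This set is compact, and it is convex by (2.1). It describes the active points up to a small change of level.

**Lemma 4.1.** *There is an absolute constant $C$ such that if $C\eta^{-2}\log n\le k\le n/2$, the following event $E_o$ has probability at least $1-1/(2n)$. For all $x\in X_n$ and $r>0$:*

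*(a) $\rho(x)<r_k(x)$, so that points active at level $r$ lie in $W_r$;*

*(b) if $x\in W_r$, then $r_k(x)\le(1+20\eta)r$.*

*Proof.* Condition on $x$, and consider the smallest balls about $x$ of masses $(1\pm\eta)k/n$. By Chernoff's bound, except with probability $2e^{-c\eta^2k}$, the smaller contains fewer than $k$ samples and the larger contains at least $k$. A union bound gives (a). For (b), apply (2.2) with $q=(1-3\eta)k/n$ and $v=5\eta$, noting that $(1+5\eta)(1-3\eta)\ge1+\eta$. ∎

Convexity of $W_r$ does not make $G_r$ connected. In high dimension, nearly all the neighbors of a point of $W_r$ may lie outside $W_r$. We therefore pass to the part of $W_r$ that contains enough of its own neighbors.

### 4.2 Connectedness

Call $U$ an *$(\ell,\kappa)$-core* if $f(B(y,\ell)\cap U)\ge\kappa$ for every $y\in U$. This is a population version of the minimum-degree clusters of Ling (1972). Given a compact convex $W$, set $W^0=W$ and
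$$W^{j+1}=\{y\in W^j:\ f(B(y,\ell)\cap W^j)\ge\kappa\},\qquad \operatorname{core}(W)=\bigcap_jW^j.$$
We say that a point of $W^j\setminus W^{j+1}$ is removed at step $j$.

**Lemma 4.2.** *The set $\operatorname{core}(W)$ is a compact convex $(\ell,\kappa)$-core, and it contains every $(\ell,\kappa)$-core inside $W$. It is nonempty if*
$$(f\otimes f)\{(y,y')\in W^2:\ \|y-y'\|\le\ell\}\ >\ 2\kappa f(W).$$
*(In this display, $W^2$ denotes $W\times W$.)*

*Proof.* By induction and (2.1), each set in the sequence is compact and convex and contains every core inside $W$. The intersection is a core by continuity of measure. Suppose it is empty. Then the pairs within distance $\ell$ in which $y'$ is removed no earlier than $y$ have mass at most $\kappa f(W)$. By symmetry, all pairs within distance $\ell$ have mass at most $2\kappa f(W)$. ∎

Next we show that a convex core has no narrow cut.

**Lemma 4.3.** *Let a compact convex $(\ell,\kappa)$-core $U$ be partitioned into Borel sets $S$ and $T$, each of mass at least $\kappa/2$. Let $D$ be the set of $y\in U$ for which $B(y,\ell)$ has mass at least $\kappa/10$ in the part not containing $y$. Then $f(D)\ge\kappa/10$.*

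*Proof.* Suppose not, and choose a compact $S'\subset S\setminus D$ with $f(S\setminus S')<\kappa/10$. Then $S'$ is a nonempty $(\ell,0.8\kappa)$-core. We grow it into $U$ through the compact sets
$$U_t=(1-t)S'+tU,\qquad 0\le t\le1.$$
These increase with $t$, because $U$ is convex and contains $S'$. If $y=(1-t)a+tb$ with $a\in S'$ and $b\in U$, then
$$B(y,\ell)\cap U_t\ \supset\ (1-t)\big(B(a,\ell)\cap S'\big)+t\big(B(b,\ell)\cap U\big).$$
So by (2.1), each $U_t$ is an $(\ell,0.8\kappa)$-core.

We claim that $f(U_t)$ is continuous in $t$. Right continuity follows from compactness. For left continuity at $t>0$, let $O=(1-t)S'+t\operatorname{int}U$. Every point of $O$ lies in $U_{t'}$ for some $t'<t$. Every point of $U_t$ lies in a translate of the convex body $tU$ whose interior is inside $O$. Hence $U_t\setminus O$ has no Lebesgue density points, and it is null.

We can thus choose $t$ with $f(U_t\setminus S')=\kappa/2$. Each $y\in U_t$ then has $f(B(y,\ell)\cap S')\ge0.3\kappa$, so $U_t\cap T\subset D$. But $f(U_t\cap T)\ge\kappa/2-\kappa/10$, a contradiction. ∎

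To transfer this to the sample we use *sprinkling*: some points are held in reserve and used to merge the components of the rest. The device is standard; see Hu (2026) for a dimension-free application on the sphere.

**Theorem 4.4.** *Let $U$ be a nonempty compact convex $(\ell,\kappa)$-core. Draw $N$ points from $f$, keep those in $U$, and join pairs within distance $\ell$. The resulting graph is connected with probability at least $1-3Ne^{-\kappa N/250}$.*

*Proof.* Among the first $\lceil N/2\rceil$ draws, call those in $U$ *base points*. Except with probability $(N/2+1)e^{-\kappa N/2}$, there is a base point, and every later draw in $U$ is within distance $\ell$ of one.

Color each location in $U$ by its nearest base point, breaking ties by index. We maintain a partition of the colors into classes. Two classes are merged whenever revealed points with colors in these classes lie within distance $\ell$ of each other. On the event above, the graph is connected if only one class remains at the end.

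Reveal the remaining draws in rounds of $2b$ points, where $b=\lceil10/\kappa\rceil$. Suppose that a round starts with $Z\ge2$ classes. Fix one of them, let $S\subset U$ be the locations with its colors, and let $T=U\setminus S$.

- If $f(S)<\kappa/2$, any base point $x\in S$ has $f(B(x,\ell)\cap T)\ge\kappa/2$. A draw in this set merges the class with another. The case $f(T)<\kappa/2$ is symmetric.
- Otherwise Lemma 4.3 applies. With probability at least $1-1/e$, one of the first $b$ draws lands in $D$. Given this, with probability at least $1-1/e$, one of the next $b$ draws lands within distance $\ell$ of it in the opposite part.

In either case the class merges with probability at least $1/3$. The number of classes falls by at least half the number that merge, so the new number $Z'$ satisfies $\mathbb E[Z'-1]\le\frac56(Z-1)$, conditionally on the past.

There are at least $\kappa N/44-2$ rounds. Hence more than one class survives with probability at most $N(5/6)^{\kappa N/44-2}\le1.5Ne^{-\kappa N/250}$. ∎

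### 4.3 Reaching the core

At what level does a given active point acquire a neighbor in the core? To answer this, we look among its neighbors for many that become active early. We need a small-ball estimate, which is proved in the appendix.

**Lemma 4.5.** *Let $Y$ have a log-concave density on $\mathbb R^d$, with mean $b$ and $\mathbb E\|Y-b\|^2\le1$. For $0<s\le1$ and $0<u\le1/2$,*
$$\mathbb P\big(\|Y-b\|\le s^{1-u}\big)\ \ge\ u^2s^d.$$

Note that $s^{1-u}\le s+u$, by the weighted AM–GM inequality.

**Lemma 4.6.** *There is $\theta>0$, depending only on $\eta$, such that the following holds. Let $\nu$ be a log-concave density supported in $B(0,1)\subset\mathbb R^d$, and let $0<s\le1$. Then there are a point $p$ and a compact convex set $V\subset B(0,1)\cap B(p,s+\eta)$ with $\nu(V)\ge\theta s^d$ and*
$$\nu\Big(B\big(y,\sqrt{1+s^2}+4\eta\big)\Big)\ \ge\ 1-2\eta\qquad\text{for all }y\in V.$$

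*Proof.* Let $X\sim\nu$, and put $\|v\|_*=(\mathbb E(X\cdot v)^2)^{1/2}$ and $\tau=\eta^{3/2}$. Define
$$Q=\{v:\ \|v\|\le s+\eta,\ \|v\|_*\le\tau\},\qquad F(z)=\nu(z+Q).$$
The function $F$ is continuous and log-concave.

*A partition of bounded size.* The eigenvalues of $\mathbb EXX^{\top}$ sum to at most $1$, so at most $8/\tau^2$ of them exceed $\tau^2/8$. Divide each corresponding coordinate into intervals of length $\tau/\sqrt2$. This partitions $B(0,1)$ into at most $N_\eta=(4/\tau)^{8/\tau^2}$ convex cells. The difference $v$ of two points in one cell satisfies
$$\|v\|_*^2\le\frac{\tau^2}{2}+4\cdot\frac{\tau^2}{8}=\tau^2.$$
Set $\theta=\eta^3/N_\eta$.

*Barycenters.* Let $A$ be a convex set with $\nu(A)\ge\eta$, and let $b_A=\mathbb E[X\mid X\in A]$. Its intersections $A_j$ with the cells have relative masses $q_j$ and barycenters $b_j$; we omit those of mass zero. Every point of $A_j$ is within $\|\cdot\|_*$-distance $\tau$ of $b_j$. Applying Lemma 4.5 to $X$ conditioned on $A_j$ therefore gives
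$$F(b_j)\ge\nu(A_j)\,\eta^2s^d\ge q_j\eta^3s^d.$$
Since $b_A=\sum_jq_jb_j$, log-concavity yields
$$F(b_A)\ \ge\ \eta^3s^d\prod_jq_j^{q_j}\ \ge\ \theta s^d.$$
Also, $|b_A\cdot v|\le\|v\|_*/\sqrt\eta$ for every $v$, by the Cauchy–Schwarz inequality. Both properties extend to the closed convex hull $\mathcal Z$ of all the points $b_A$. (This hull is a variant of the zonoid region of Koshevoy and Mosler, 1997.)

*The center.* Let $p$ be the point of $\mathcal Z$ nearest the origin, so that $z\cdot p\ge\|p\|^2$ for all $z\in\mathcal Z$. The set $\{x:x\cdot p<\|p\|^2\}$ has mass less than $\eta$, since otherwise its barycenter would belong to $\mathcal Z$.

Take $V=(p+Q)\cap B(0,1)$, which has mass $F(p)\ge\theta s^d$. Let $y=p+v\in V$. Then $|p\cdot v|\le\eta$, and $\mathbb P(|X\cdot v|>\eta)\le\tau^2/\eta^2=\eta$. So with probability at least $1-2\eta$,
$$\begin{aligned}\|X-y\|^2&=\big(\|X\|^2-2X\cdot p+\|p\|^2\big)+\|v\|^2-2X\cdot v+2p\cdot v\\&\le1+(s+\eta)^2+4\eta\ \le\ \big(\sqrt{1+s^2}+4\eta\big)^2.\qquad∎\end{aligned}$$

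We can now construct paths between samples.

**Lemma 4.7.** *Under the hypotheses of Theorem 3.2, let $\gamma=\gamma^*+\epsilon$. With probability at least $1-1/n$, the following holds for all $x,x'\in X_n$, with $r=\max(r_k(x),r_k(x'))$. There is a sequence of samples from $x$ to $x'$, all active at level $\gamma r$, whose steps have length at most $\min(\sqrt2,\gamma)\,r$.*

*Proof.* Set
$$s=\Big(\frac{\log n}{k}\Big)^{(1-\eta)/d},\qquad g=\sqrt{1+s^2}+4\eta,\qquad \kappa=\frac{\theta s^dm}{10}.$$
Then $g\le\gamma^*+5\eta$ and $\kappa n\ge(\theta/20)(k/\log n)^\eta\log n$.

Condition on $x$ and $x'$. Let $\rho=\max(\rho(x),\rho(x'))$ and $\ell=\min(\sqrt2,g)\rho$. Let $U=\operatorname{core}(W_{g\rho})$, with parameters $(\ell,\kappa)$.

Apply Lemma 4.6, after rescaling, to $f$ conditioned on $B(x,\rho(x))$. We obtain a compact convex set
$$V\subset B(x,\rho)\cap W_{g\rho},\qquad f(V)\ge10\kappa,$$
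which lies in a ball of radius $\min(1,s+\eta)\rho\le\ell/\sqrt2$.

Let $Y,Y'$ be independent draws from $f$ conditioned on $V$. Their difference is log-concave, with mean zero and $\mathbb E\|Y-Y'\|^2\le\ell^2$. Lemma 4.5, with parameters $1$ and $1/2$, gives $\mathbb P(\|Y-Y'\|\le\ell)\ge1/4$. Since $f(V)^2/4>2\kappa f(V)$, Lemma 4.2 shows that $V$ contains a nonempty core. That core has mass at least $\kappa$ and lies in $U$. As $\ell\ge\rho$, we get $f(B(x,\ell)\cap U)\ge\kappa$. The same holds for $x'$.

Now reveal the other $n-2$ samples and apply Theorem 4.4. Except with probability $(3n+2)e^{-\kappa(n-2)/250}$, those in $U$ are connected by steps of length at most $\ell$, and each of $x,x'$ is within distance $\ell$ of one of them. Take $C_\epsilon=(C/\theta)^{1/\eta}$ for a large absolute constant $C$. Then this holds for all pairs with probability at least $1-1/(2n)$, and Lemma 4.1 applies.

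Under $E_o$ we have $\rho<r$, and all samples in $U$ are active at level $(1+20\eta)g\rho\le\gamma r$. ∎

For $\alpha\ge1$, each of these sequences is a path in $G_{\gamma r}$. This proves Theorem 3.2 for Algorithm 1.

## 5 Analysis of Algorithm 2

### 5.1 Connectivity properties

The sequences of Lemma 4.7 need not be paths in $G^{\rm NN}_{\gamma r}$, because points of small radius have short edges. However, reaching such a point is itself progress.

Assume the conclusion of Lemma 4.7, let $\alpha\ge\sqrt2$, and let $x_*$ minimize $r_k$. We show by induction on the value of $r_k(x)$ that each sample $x$ is connected to $x_*$ at level $\gamma r_k(x)$.

Follow the sequence from $x$ to $x_*$. Stop at the first point $y$ with $r_k(y)<r_k(x)$, or at $x_*$ if there is none. Each step taken has length at most $\sqrt2\,r_k(x)$ and starts at a point of radius at least $r_k(x)$. It is therefore an edge of $G^{\rm NN}_{\gamma r_k(x)}$. If we stopped at $y$, the induction hypothesis connects $y$ to $x_*$ at a lower level. This completes the proof of Theorem 3.2.

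### 5.2 The mutual graph

Chaudhuri et al. (2014, Lemma 5.3) show that a large jump in density can disconnect the mutual graph. Their example has two modes. The graph can also be disconnected under log-concavity, even for polynomially large $k$.

**Lemma 5.1.** *Fix $\alpha\ge1$ and $0<\beta<1/(1+\alpha)$, and let $2\le k\le n^\beta$. There are log-concave densities $f_n$ on $\mathbb R^2$ for which the mutual variant has $\Gamma=\infty$ with probability tending to one.*

*Proof.* Take $f_n(t,h)=e^{-h}/L$ on $[0,L]\times[0,\infty)$, where $L=\lfloor n^{1-\beta}/4\rfloor$. With probability tending to one, each of the squares $[j,j+1]\times[0,1]$, $0\le j<L$, contains at least $k$ samples. A sample at height $h$ then has $r_k\le h+2$.

The highest sample $x$ has height $H=(1+o_P(1))\log n$. A mutual neighbor $y$ at height $h$ must satisfy
$$H-h\le\|x-y\|\le\alpha(h+2).$$
Fix $\beta<\beta'<1/(1+\alpha)$. Then $y$ must lie above height $\beta'\log n$, and within horizontal distance $3\alpha\log n$ of $x$. Horizontal positions are independent of heights, so the expected number of such samples is $O(n^{1-\beta'}(\log n)/L)\to0$. Hence $x$ is isolated at every level at which it is active. ∎

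## 6 Lower bound

We now show that $\gamma^*$ is attained, however the dimension varies with $n$. Increasing $\alpha$ to a larger constant does not help.

**Theorem 6.1.** *Fix $\alpha\ge1$ and $0<\epsilon<1$. Let $d=d_n$ be arbitrary, and let $k=k_n$ satisfy $k/\log n\to\infty$ and $k=n^{o(1)}$. There are convex bodies in $\mathbb R^{d}$, depending on $n$, whose uniform densities satisfy*
$$\mathbb P(\Gamma\ge\gamma^*-\epsilon)\to1$$
*for both algorithms.*

*Proof.* Since $G_r^{\rm NN}$ is a subgraph of $G_r$ on the same vertices, it suffices to treat Algorithm 1. In this proof, let $s=((\log n)/k)^{1/d}$ and $\eta=\epsilon/10$.

If $s\le\epsilon$, then $\gamma^*-\epsilon\le1$ and there is nothing to prove. So consider those $n$ with $s>\epsilon$; along them, $d\to\infty$. Put $d'=\min(d,\lceil\sqrt{\log n\log k}\,\rceil)$. Then $d'\to\infty$, $d'=o(\log n)$, and
$$k(s-\eta)^{d'-1}=o(\log n). \tag{6.1}$$
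When $d'=d$, this follows from $k(s-\eta)^d\le(1-\eta)^d\log n$. When $d'<d$, it follows from $d'/\log k\to\infty$.

*The support.* Let $B_j$ be the unit ball of $\mathbb R^j$, and let $J=\lfloor n/(2k)\rfloor=n^{1-o(1)}$. Take the body
$$[0,\eta J]\times B_{d'-1}\times\tfrac\eta2B_{d-d'},$$
with coordinates $(t,w,u)$. Cut it along the $t$-axis into $J$ slices of width $\eta$. Each slice contains between $2k$ and $3k$ samples in expectation. With probability tending to one, all contain at least $k$.

*Central points.* Call a sample *central* if $\|w\|\le\eta$. It is within distance $r_0=1+3\eta$ of its whole slice, so it is active at level $r_0$. Since $n\eta^{d'-1}\to\infty$, the first and last thirds of the body both contain central samples with probability tending to one.

*Outer points.* Call a sample *outer* if $\|w\|\ge s-\eta$, and let $R=\gamma^*-\epsilon/2$. For $w'$ uniform on $B_{d'-1}$, we have $\|w'\|\to1$ in probability and $\mathbb E(w\cdot w')^2\le1/(d'-1)$. Moreover,
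$$\sqrt{1+(s-\eta)^2}\ge\gamma^*-\eta=R+4\eta.$$
Thus $\mathbb P(\|w-w'\|\le R)\to0$, uniformly over outer points.

A ball of radius $R$ meets $O(1)$ slices. If it is centered at an outer sample, it therefore contains $o(k)$ other samples in expectation. By Chernoff's bound, it contains $k-1$ or more with probability at most $2^{-(k-1)}$. So with probability tending to one, no outer sample is active at level $R$.

*A gap.* The middle third of the body contains $n^{1-o(1)}$ disjoint blocks of length $2\alpha$. By (6.1), each block contains $o(\log n)$ non-outer samples in expectation, so it contains none with probability $n^{-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least one occurs with probability tending to one.

No edge of $G_R$ crosses such a block, since $\alpha R<2\alpha$. Central samples on its two sides are thus disconnected at level $R$, and $\Gamma\ge R/r_0\ge\gamma^*-\epsilon$. ∎

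## 7 Pruning

Theorems 3.2 and 6.1 identify the least ratio that removes all false clusters. In high dimension this is aggressive, since a factor of $\sqrt2$ in radius is a factor of $2^{d/2}$ in estimated density. Could we use a smaller ratio after discarding some components?

### 7.1 Size

Discarding components below a subpolynomial size is not enough.

**Corollary 7.1.** *Fix $\alpha\ge1$ and $0<\epsilon<0.4$, and let $M=n^{o(1)}$. There are dimensions $d\to\infty$ and log-concave densities for which the following holds with $k=\lceil d\log n\rceil$. With probability tending to one, some $G_r$ has two components of at least $M$ points each that are still separate in $G_{(\sqrt2-\epsilon)r}$.*

*Proof.* We may assume that $M\to\infty$. Let $d\to\infty$ so slowly that $(\log M/\log n)^{1/d}\to0$. Then $\gamma^*\to\sqrt2$. Use the construction of Theorem 6.1 with $\epsilon/2$ in place of $\epsilon$.

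For large $n$, a given slice lacks a central sample with probability at most $\exp(-2k\eta^{d-1})\le M^{-2}$. So with probability tending to one, the first $M$ and last $M$ slices all contain central samples. Those in consecutive slices are within distance $5\eta<1$, and are adjacent in $G_{r_0}$. This gives the two components. ∎

### 7.2 Degree

Call a component *$K$-dense* if it has a nonempty subgraph of minimum degree at least $K$. This can be tested by repeatedly deleting vertices of degree less than $K$.

**Theorem 7.2.** *There is an absolute constant $C$ with the following property. Let $f$ be log-concave on $\mathbb R^d$, for any $d$. Let $\alpha\ge1$, $0<\epsilon<1$, $C\epsilon^{-2}\log n\le k\le n/2$ and $K\ge C\log n$. With probability at least $1-1/n$, for every $r$, all $K$-dense components of $G_r$ lie in one component of $G_{(1+\epsilon)r}$.*

*Proof.* We return to the notation of Section 4. Let $H_r$ be the graph on $X_n\cap W_r$ that joins pairs within distance $\alpha r$. Under $E_o$,
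$$G_r\subset H_r\subset G_{(1+\epsilon)r}.$$
It thus suffices to show that no $H_r$ has two $K$-dense components.

The graph $H_r$ changes only when a sample enters $W_r$ or when $\alpha r$ equals an interpoint distance. There are at most $n^2$ such radii, and each is determined by at most two samples. Condition on two samples that determine one of them, say $r$. Let $U=\operatorname{core}(W_r)$, with $\ell=\alpha r$ and $\kappa=K/(20n)$.

Consider one of the other $n-2$ samples, and suppose its location is removed at step $j$. Its number of neighbors in $W_r^j$, among those samples, is binomial with mean at most $K/20$. This number is less than $K-2$ except with probability $2^{-(K-2)}$.

Suppose this holds for all such samples. Then every subgraph on the $n-2$ samples with minimum degree at least $K-2$ lies in $U$, since otherwise its earliest-removed vertex would have too few neighbors. Each $K$-dense component of $H_r$ contains a nonempty subgraph of this kind, obtained by deleting the two conditioned samples.

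If $U$ is empty, there is therefore no $K$-dense component. Otherwise Theorem 4.4 shows that all such components coincide, except with probability $3ne^{-\kappa(n-2)/250}$. A union bound over the radii completes the proof. ∎

### 7.3 Separation

We now have two rules for Algorithm 1. Suppose that $k/\log n\to\infty$ and $k/n\to0$.

1. Prune with ratio $\gamma^*+\epsilon_n$, where $\epsilon_n\to0$ slowly enough that $k\ge C_{\epsilon_n}\log n$.
2. Discard components that are not $\lceil C\log n\rceil$-dense, and prune the rest with ratio $1+\sqrt{C(\log n)/k}$.

With high probability, each removes all false clusters from a log-concave sample. It remains to check that they retain the true clusters of other densities.

Write $A_\sigma=A+B(0,\sigma)$. Let $A,A'$ be path-connected sets, and let $\lambda=\inf_{A_\sigma\cup A'_\sigma}f$. They are *$(\sigma,\xi)$-separated* if some set $S$ meets every path in $\mathbb R^d$ between them and satisfies $\sup_{S_\sigma}f<(1-\xi)\lambda$.

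**Lemma 7.3.** *Fix any density $f$ on $\mathbb R^d$, sets $A,A'$ that are $(\sigma,\xi)$-separated for some $\sigma,\xi>0$, and $\sqrt2\le\alpha\le2$. With probability tending to one, either rule leaves $A\cap X_n$ and $A'\cap X_n$ in disjoint clusters.*

*Proof.* Let $v_d$ be the volume of the unit ball. Lemma 4.3 and Theorem 4.7 of Chaudhuri et al. (2014) give, for each $\delta>0$, a constant $C_\delta$ such that the following holds with probability $1-\delta$ for large $n$. Whenever $r<\sigma/2$ and
$$k+C_\delta\sqrt{kd\log n}\ \le\ nv_dr^d\lambda\ <\ \frac{k-C_\delta\sqrt{kd\log n}}{1-\xi},$$
all samples within distance $r$ of $A\cup A'$ are active. Moreover, $A\cap X_n$ and $A'\cap X_n$ are each connected in $G_r$, and are disconnected from each other.

The endpoints of this range of radii tend to zero, and their ratio tends to $(1-\xi)^{-1/d}>1$. Both pruning ratios tend to $1$. So the two sets are not merged when we prune at the lower endpoint $r$.

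For the second rule, take a sample $x\in A\cup A'$. The ball $B(x,r)$ contains at least $k$ active samples, and it is covered by $5^d$ balls of radius $r/2$. The component of $x$ thus contains a clique of size at least $k/5^d\gg\log n$, and it is not discarded. ∎

## 8 Final remarks

The constant in Theorem 3.2 is large: the proof gives $\log C_\epsilon=O(\epsilon^{-4}\log(2/\epsilon))$, mainly because of the partition in Lemma 4.6. Does a polynomial in $1/\epsilon$ suffice, as it does in Theorem 7.2?

Two ranges of parameters remain unsettled. We do not know the worst-case lifetime for Algorithm 2 when $\alpha<\sqrt2$. When $k$ is a fixed power of $n$, the upper bound still holds, but we have not shown it to be sharp.

## Appendix: Proof of Lemma 4.5

Let $h$ be the density of $Y$, and let $\Phi(t)=\mathbb P(\|Y-b\|\le t)$. This function is continuous, positive for $t>0$, and log-concave by (2.1). Put $a=1-u$ and $\varphi(y)=\Phi(\|y-b\|)^{-a}$. Since $\Phi(\|Y-b\|)$ is uniform on $(0,1)$, we have $\int\varphi h=1/u$.

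For $0<t\le1$, let $Y_t=b+t(Y-b)$. A change of variables and Jensen's inequality give
$$\frac1u\ \ge\ t^d\,\mathbb E\left[\varphi(Y_t)\frac{h(Y_t)}{h(Y)}\right]\ \ge\ t^d\exp\Big(\mathbb E\log\varphi(Y_t)+\mathbb E\log h(Y_t)-\mathbb E\log h(Y)\Big).$$
Here we use that a log-concave density is bounded and has finite entropy.

By concavity, $\log h(Y_t)\ge(1-t)\log h(b)+t\log h(Y)$ and $\log h(b)\ge\mathbb E\log h(Y)$. Hence $\mathbb E\log h(Y_t)\ge\mathbb E\log h(Y)$. Since $\log\Phi$ is concave and nondecreasing, and $\mathbb E\|Y-b\|\le1$, we also have $\mathbb E\log\varphi(Y_t)\ge-a\log\Phi(t)$.

It follows that $\Phi(t)\ge(ut^d)^{1/a}$. Take $t=s^a$, and note that $u^{1/a}\ge u^2$. ∎

## References

- S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman (2013). Cluster trees on manifolds. *NIPS*.
- A. Blumberg and M. Lesnick (2024). Stability of 2-parameter persistent homology. *Found. Comput. Math.* 24.
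- O. Bobrowski, M. Kahle and P. Skraba (2017). Maximally persistent cycles in random geometric complexes. *Ann. Appl. Probab.* 27.
- R. Campello, D. Moulavi and J. Sander (2013). Density-based clustering based on hierarchical density estimates. *PAKDD*.
- K. Chaudhuri and S. Dasgupta (2010). Rates of convergence for the cluster tree. *NIPS*.
- K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg (2014). Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.
- J. Eldridge, M. Belkin and Y. Wang (2015). Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *COLT*.
- M. Fradelizi (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* 14. arXiv:0807.0080.
- J. Hartigan (1981). Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.* 76.
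- W. Hu (2026). Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377.
- J. Kim, Y.-C. Chen, S. Balakrishnan, A. Rinaldo and L. Wasserman (2016). Statistical inference for cluster trees. *NIPS*.
- G. Koshevoy and K. Mosler (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* 25.
- S. Kpotufe and U. von Luxburg (2011). Pruning nearest neighbor cluster trees. *ICML*.
- R. Ling (1972). On the theory and construction of $k$-clusters. *Comput. J.* 15.
- L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- M. Radovanović, A. Nanopoulos and M. Ivanović (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11.
- A. Rolle and L. Scoccola (2024). Stable and consistent density-based clustering via multiparameter persistence. *JMLR* 25.
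- W. Stuetzle and R. Nugent (2010). A generalized single linkage method for estimating the cluster tree of a density. *J. Comput. Graph. Statist.* 19.
- G. Walther (2002). Detecting the presence of mixing with multiscale maximum likelihood. *J. Amer. Statist. Assoc.* 97.
- D. Wang, X. Lu and A. Rinaldo (2019). DBSCAN: optimal rates for density-based cluster estimation. *JMLR* 20.
- D. Wishart (1969). Mode analysis: a generalization of nearest neighbor which reduces chaining effects. In *Numerical Taxonomy*, Academic Press.
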